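# When MiniBatch SplitFed Learning Meets Double Descent: Risk Analysis and Choice of the Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** MiniBatch-SFL cuts a model in two. Each of $N$ clients trains a copy of the first $d_c$ parameters, a main server trains one copy of the other $d_s$, and the client copies are averaged every $K$ steps. Between averagings the system fits $Nd_c+d_s$ parameters, so moving the cut can carry it across the interpolation threshold while the deployed model keeps its size. We ask what this does to the test error. For least squares with Gaussian features and more pooled samples than parameters, we compute the limiting risk for every cut, every $K$, and arbitrary differences between the clients' optimal parameters. The risk shows double descent in the cut. Where $Nd_c+d_s$ equals the number of samples it grows like $\sqrt K$, even on IID data, while the risks of FedAvg and centralized learning stay bounded. A well-placed cut can instead beat both by an arbitrarily large factor. When the clients differ by Gaussian effects on the client side, one explicit choice of $K$ brings MiniBatch-SFL within a factor $4/3$ of the minimax risk, for every full-rank design and every quadratic loss.

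## I. Introduction

SplitFed learning (SFL) [2] lets clients train only the first layers of a model and leaves the rest to a main server. In MiniBatch-SFL, proposed by Huang, Tian and Tang [1], the main server averages its gradients over all clients at every step. With nothing on the clients the algorithm is centralized learning (CL), and with everything on the clients it is FedAvg [3]. The theory of the cuts in between has two limitations.

**Limitation 1: convergence bounds do not rank the cuts.** The drift term in the bound of [5] grows as layers move to the clients. Experiments favor later cuts in some studies [1], [4] and earlier cuts in others [5], [6].

**Limitation 2: client drift is counted only as a cost.** Convergence analysis takes the pooled training optimum as its target. With finite non-IID samples, that optimum can be a poor estimate of the best global model.

Our starting point is a parameter count. The deployed model has $d_c+d_s$ parameters, but the model trained within a round has $Nd_c+d_s$. We study three questions.

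- **Q1.** What is the test risk of the model to which MiniBatch-SFL converges?
- **Q2.** What happens when moving the cut takes $Nd_c+d_s$ past the number of samples?
- **Q3.** How close can a good cut come to the best estimator that sees all the raw data?

We answer them for least squares with a constant learning rate. The contributions are as follows.

- We give an exact high-dimensional formula for the risk (Theorem 1). The client copies act like $(N-1)d_c$ extra independent features whose weights are erased after each round.
- We prove double descent in the cut and find the location and height of the peak (Theorem 2). At the peak MiniBatch-SFL is arbitrarily worse than both CL and FedAvg. Before the peak it can be arbitrarily better than both (Corollary 1).
- We prove a finite-sample guarantee of $4/3$ times the minimax risk (Theorem 3). The constant does not depend on the dimension, the conditioning, or the number of clients.

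Section II reviews earlier work and Section III states the algorithm. Sections IV and V give the results. The longer proofs follow the references.

## II. Related Work

Han et al. [4] prove convergence rates for the variants SFL-V1 and SFL-V2 and leave the effect of the cut open. Dachille et al. [6] show that SFL-V1 does not depend on the cut. The closest work on generalization is by Liang et al. [7]. They prove stability bounds for these variants and show, on fixed-design quadratics, that the ranking of two SFL-V2 cuts can reverse with the sample size. There the cut changes how fast a layer is fitted within a finite budget. The effect studied here persists after convergence.

The fixed point of FedAvg on least squares is given in [8]. Su et al. [9] bound its statistical error with a factor that grows with the number of local steps. Dobriban and Sheng [10] compute the efficiency of one-shot averaging, which is the case $d_s=0$, $x<1$ of our Theorem 2.

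Double descent in model size is studied in [11], [12]. The closest precedent for a peak caused by partitioning a fixed model is Hellkvist et al. [13]. They treat CoCoA, in which every node sees all samples and a disjoint set of features. In MiniBatch-SFL the peak comes from replicating parameters across clients.

The benchmark in Theorem 3 is the generalized least squares estimator of random-coefficient regression [14], and Corollary 1 is related to fixed-effects estimation [15]. Reading a few local steps as a Gaussian prior goes back at least to [16]. Ali et al. [17] bound the risk of early-stopped gradient flow by $1.69$ times that of ridge regression. Theorem 3 uses their idea of comparing spectral filters. It needs a further argument because averaging does not commute with the Hessian.

## III. MiniBatch-SFL Algorithm

### A. Preliminaries

There are $N\ge2$ clients with $m$ samples each, and $D=Nm$. Client $n$ holds $X_n\in\mathbb R^{m\times d}$ and

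$$y_n=X_n(w^*+u_n)+\varepsilon_n,\qquad \sum_n u_n=0 .$$

The noises $\varepsilon_n\sim\mathcal N(0,\sigma^2I)$, with $\sigma>0$, are independent of each other and of the $X_n$ and $u_n$. The shifts $u_n$ make the data non-IID. The training loss of client $n$ is $f_n(w)=\|X_nw-y_n\|^2/(2m)$. Let $H_n=X_n^\top X_n/m$ and $\bar H=\frac1N\sum_nH_n$.

The cut writes $w=[w_c;w_s]$, with dimensions $d_c+d_s=d$, and likewise $u_n=[u_{c,n};u_{s,n}]$. The columns of $X_n$ can be read as derivatives of a network's output, listed layer by layer (Section V-C). A later cut means a larger $d_c$.

### B. Algorithm Description

Let $w_n=[w_{c,n};w_s]$ be the model seen by client $n$. A round has two stages.

1. **Client and main server updates.** Repeat $K$ times the simultaneous updates
$$w_{c,n}\leftarrow w_{c,n}-\eta\nabla_cf_n(w_n),\qquad w_s\leftarrow w_s-\frac\eta N\sum_n\nabla_sf_n(w_n).\tag{1}$$
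2. **Fed server synchronization.** Replace every $w_{c,n}$ by the average of the $N$ copies.

We use full local gradients. If mini-batches are drawn independently at each step, linearity shows that the mean iterate follows (1). Our results then describe that mean, and sampling noise can only add to its risk.

We stack the state as $z=N^{-1/2}[w_1;\dots;w_N]\in\mathbb R^N\otimes\mathbb R^d$. Let $J=\mathbf 1\mathbf 1^\top/N$, and let $E_c,E_s$ be the coordinate projections onto the two sides. For $j\in\{c,s\}$ define the orthogonal projections

$$P_j=J\otimes E_j,\quad Q_j=(I-J)\otimes E_j,\quad P=P_c+P_s,\quad \Pi=P+Q_c .$$

Within a round the state lies in the range of $\Pi$, which has dimension $Nd_c+d_s$. Synchronization applies $P$. Finally, put

$$\mathbf X=m^{-1/2}\operatorname{diag}(X_1,\dots,X_N),\qquad W=\mathbf X^\top\mathbf X,\qquad H=\Pi W\Pi,$$

$$z^*=N^{-1/2}\mathbf 1\otimes w^*,\qquad u=N^{-1/2}[u_1;\dots;u_N],\qquad \xi=D^{-1/2}[\varepsilon_1;\dots;\varepsilon_N].$$

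The rescaled labels are $\mathbf y=\mathbf X(z^*+u)+\xi$, and $Pu=0$.

## IV. Risk Analysis

### A. Assumptions

Each result states which of the following it uses.

**Assumption 1 (Stability and full rank).** $\eta\|H_n\|\le1$ for all $n$, and $\bar H\succ0$.

**Assumption 2 (Proportional Gaussian design).** The entries of the $X_n$ are independent standard Gaussians, and the $u_n$ are deterministic. With $N,K,\eta$ fixed and $m\to\infty$,

$$\frac dD\to\alpha\in(0,1),\qquad \frac{(N-1)d_c}{D}\to\beta,\qquad \frac1N\sum_n\|u_{j,n}\|^2\to\delta_j^2\quad(j=c,s).$$

Each of $d_c,d_s$ is either zero or asymptotically a positive fraction of $d$. Also $0<\eta<(1+\sqrt{N\alpha})^{-2}$.

**Assumption 3 (Random client-side effects).** The $X_n$ are fixed. The shifts are $u_n=v_n-\frac1N\sum_kv_k$, where the $v_n\sim\mathcal N(0,\rho^2E_c)$ are independent and $\rho>0$.

Under Assumption 2, $w^*$ minimizes the average population loss, and the excess loss of $w$ is $\frac12\|w-w^*\|^2$. The total $\delta^2=\delta_c^2+\delta_s^2$ is the mean squared divergence of the population gradients, the analogue of the non-IID degree in [1].

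### B. Exact Risk

We first identify the limit. Define the polynomials

$$\phi(\lambda)=1-(1-\eta\lambda)^K,\qquad \psi(\lambda)=\phi(\lambda)/\lambda .$$

In matrix expressions, $\phi$ and $\psi$ stand for $\phi(H)$ and $\psi(H)$. Let $A=P\phi P$, and let $M$ be its pseudoinverse.

**Lemma 1 (Limit model).** *Under Assumption 1, the synchronized models converge from every initialization to the same $\hat w$, and*

$$e:=N^{-1/2}\mathbf 1\otimes(\hat w-w^*)=M\psi\,\Pi(Wu+\mathbf X^\top\xi).\tag{2}$$

*Proof.* Update (1) reads $z\leftarrow z-\eta\Pi\mathbf X^\top(\mathbf Xz-\mathbf y)$. With $g=\Pi(Wu+\mathbf X^\top\xi)$, the error $e=z-z^*$ therefore obeys $e\leftarrow(I-\eta H)e+\eta g$. A full round gives $e\leftarrow(P-A)e+P\psi g$. Since $\eta\lambda\le\phi(\lambda)\le1$ on $[0,1/\eta]$,

$$\eta\lambda_{\min}(\bar H)P\preceq A\preceq P.\tag{3}$$

The round map is thus a contraction on the range of $P$, with fixed point (2). ∎

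The matrix $W$ in (2) is block diagonal, and the projections couple its blocks. The next result removes this structure.

**Proposition 1 (Replacement).** *Let Assumption 2 hold, and let $W'=G^\top G/D$ for a standard Gaussian matrix $G\in\mathbb R^{D\times Nd}$. The normalized trace of any polynomial in $(W,P_c,P_s,Q_c,Q_s)$ converges in probability to a constant. This constant is unchanged when $W$ is replaced by $W'$.*

In the model with $W'$, the range of $Q_c$ supplies $(N-1)d_c$ features that are independent of the $d$ true ones. What remains is to evaluate traces involving $M$.

**Proposition 2 (Inverse of a free compression).** *In a tracial $W^*$-probability space with trace $\tau$, let $p$ be a projection that is free from $h\ge0$. Let $a,b$ be polynomials in $h$ with $0\le b\le Ca$ and $pap\ge cp$, for constants $c,C>0$. Suppose that $0<\theta:=\tau(p)<\tau(1_{a>0})$. Let $\mathsf m$ be the inverse of $pap$ on the range of $p$, and let $\gamma>0$ solve $\tau(a(a+\gamma)^{-1})=\theta$. Then*

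$$\tau(\mathsf mb\,\mathsf m)=\frac{1-\theta}{\gamma}\cdot\frac{\tau(b(a+\gamma)^{-2})}{\tau(a(a+\gamma)^{-2})}.$$

Both propositions use known ideas. The first is an instance of freeness for block matrices [18], and identities like the second appear in the study of sketched inverses [19]. We prove the forms we need in the appendices.

Let $c_0=(1-\sqrt\alpha)^2/2$, and let $\mathcal E$ be the event that $\eta\|W\|\le1$ and $PWP\succeq c_0P$. It implies Assumption 1, and under Assumption 2 its probability tends to one. The **risk** is

$$R_K=\lim_{m\to\infty}\mathbb E\big[\|\hat w-w^*\|^2\,1_{\mathcal E}\big].$$

Set $\ell=\alpha+\beta=\lim (Nd_c+d_s)/D$. Let $\mu_\ell$ be the Marchenko–Pastur measure

$$d\mu_\ell=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+],\qquad\lambda_\pm=(1\pm\sqrt\ell)^2,$$

which has total mass $\min(1,\ell)$.

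**Theorem 1.** *Let Assumption 2 hold with $\beta>0$. Put $s(\lambda)=\phi(\lambda)/(\phi(\lambda)+\gamma)$, where $\gamma>0$ is the unique number with $\int s\,d\mu_\ell=\alpha$. Then*

$$R_K=(\sigma^2+\delta_s^2)V_K+\delta_c^2B_K,$$

$$V_K=\beta\,\frac{\int s^2\lambda^{-1}d\mu_\ell}{\int s(1-s)\,d\mu_\ell},\qquad B_K=\frac{\int s^2\,d\mu_\ell}{\int s(1-s)\,d\mu_\ell}-\frac\alpha\beta.\tag{4}$$

*The server-side parameters carry the fraction $\lim d_s/d$ of this risk. For $d_c=0$, that is, pooled least squares, the risk is $R_{\rm CL}=(\sigma^2+\delta^2)\,\alpha/(1-\alpha)$.*

**Theorem 1 answers Q1.** The cohort size and the cut enter $V_K$ and $B_K$ only through $(N-1)d_c$. Heterogeneity left on the server acts exactly like label noise. The error per parameter is the same on both sides of the cut, so synchronizing the server at every step does not shelter it from statistical error.

## V. Performance Evaluation

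### A. Choice of the Cut: Answering Q2

The equation $Nd_c+d_s=D$ is solved by

$$d_c^\star=\frac{D-d}{N-1}.$$

This cut is interior exactly when $m<d<Nm$, that is, when the model is too large for one client but not for the federation. We measure the cut by $x=\lim d_c/d_c^\star=\beta/(1-\alpha)$.

**Theorem 2 (Double descent in the cut).** *Let Assumption 2 hold with $\beta>0$.*

*(i) For $x\ne1$, the limit $R_\infty=\lim_{K\to\infty}R_K$ is*

$$R_\infty=\frac{\alpha}{1-\alpha}\times\begin{cases}\dfrac{\sigma^2+\delta_s^2}{1-x},&x<1,\\[3mm]\dfrac{\sigma^2+\delta_s^2}{1-1/x}+\delta_c^2\,(1-1/x),&x>1.\end{cases}\tag{5}$$

*(ii) For $x=1$,*

$$\lim_{K\to\infty}\frac{R_K}{\sqrt{\eta K}}=(\sigma^2+\delta_s^2)\,\frac{\alpha}{\pi}\int_0^\infty\Big(\frac{1-e^{-t}}{1-\alpha e^{-t}}\Big)^2t^{-3/2}\,dt .$$

*(iii) Of two cuts $1<x<x'$ of the same problem, the later has strictly smaller $R_\infty$, provided that $\delta_c^2\le\sigma^2+\delta_s^2$ at the later cut.*

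*(iv) For $x>1$ and every $K$, $R_K\ge\frac{\alpha}{1-\alpha}\,\delta_c^2\,(1-1/x)$.*

When $N\alpha>1$, FedAvg has $x>1$, so its risk is bounded in $K$, as is that of CL. By (ii), the critical cut is worse than both by a factor of order $\sqrt K$, even when $\delta=0$. Every strict ordering of two cuts given by (5) also holds for all large finite $K$.

The table evaluates (5) for $N=10$, $\alpha=1/2$ and $\sigma=1$. The peak is at $d_c/d=1/9$.

| $d_c/d$ | 0 (CL) | 5% | 10% | 12.5% | 25% | 50% | 100% (FedAvg) |
|---|---|---|---|---|---|---|---|
| IID | 1 | 1.82 | 10 | 9 | 1.80 | 1.29 | 1.13 |
| $\delta^2=10$ in the first 5% of parameters | 11 | 1.82 | 10 | 10.11 | 7.36 | 9.06 | 10.01 |
| $\delta^2=10$ in the last 5% of parameters | 11 | 20 | 110 | 99 | 19.80 | 14.14 | 10.01 |

In the first and last rows, later cuts are better once the peak is passed, and heterogeneity enlarges the gain. This matches the pattern of Observation 1 in [1]. We do not claim that it is the cause in those experiments, which use label skew, cross-entropy, and more parameters than samples.

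### B. Performance under Non-IID Data: Answering Q3

The middle row shows that a cut just after the heterogeneous parameters can beat both benchmarks. The gain is unbounded.

**Corollary 1.** *Let Assumption 2 hold with $N\alpha>1$. Suppose that some cut with $0<x<1$ has $\delta_s=0$. At that cut,*

$$R_\infty=\frac{\alpha\sigma^2}{(1-\alpha)(1-x)},$$

*whatever the value of $\delta$. In contrast, $R_{\rm CL}\ge\alpha\delta^2/(1-\alpha)$, and for every $K$ the risk of FedAvg is at least*

$$\frac{N\alpha-1}{(N-1)(1-\alpha)}\,\delta^2 .$$

*Proof.* Use (5) for the first claim and Theorem 1 for the second. For the third, apply Theorem 2(iv) with $\beta=(N-1)\alpha$ and $\delta_c=\delta$. ∎

The gain comes from client drift. Each copy moves far enough to absorb its own shift $u_n$, and averaging then cancels the shifts. The right amount of drift is nearly optimal, with no distributional assumption on the features.

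**Theorem 3 (Within $4/3$ of minimax).** *Let Assumptions 1 and 3 hold. Suppose that $K\ge3$ and*

$$\eta K=\frac{m\rho^2}{2\sigma^2}.\tag{6}$$

*Then for every $\Lambda\succeq0$, writing $\|v\|_\Lambda^2=v^\top\Lambda v$,*

$$\sup_{w^*\in\mathbb R^d}\mathbb E\|\hat w-w^*\|_\Lambda^2\le\frac43\,\inf_{\tilde w}\sup_{w^*\in\mathbb R^d}\mathbb E\|\tilde w-w^*\|_\Lambda^2 .$$

*The infimum is over all estimators that know the raw data, the owner of each sample, and $d_c,\rho,\sigma$.*

Whenever $\bar H\succ0$, the conditions on $\eta$ and $K$ can be met by taking $K$ large. Rule (6) depends on neither the features nor $N$. The $X_n$ may differ arbitrarily across clients, and each may be rank deficient.

A separate server learning rate $\eta_s$ is also covered. It amounts to multiplying the server-side columns by $\sqrt{\eta_s/\eta}$, and the theorem applies if the rescaled design satisfies Assumption 1.

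### C. Additional Results

*1) Correlated features and finite samples.* The rise to the peak and the cancellation of client-side shifts need neither isotropy nor a limit in $m$.

**Proposition 3.** *Let the rows of all $X_n$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. Let the $u_n$ be deterministic with $u_{s,n}=0$. Suppose that $d_c\le m-2$ and $Nd_c+d_s\le D-2$. For any $\eta$ satisfying Assumption 1, the limit $\hat w_\infty=\lim_{K\to\infty}\hat w$ obeys*

$$\mathbb E\|\hat w_\infty-w^*\|_\Sigma^2=\sigma^2\Big[r+\frac{(1+r)\,d_c}{N(m-d_c-1)}\Big],\qquad r=\frac{d_s}{D-Nd_c-d_s-1}.$$

The proof does not use free probability. The proportional limit of this formula is $\sigma^2\alpha/(1-\ell)$, which agrees with (5).

*2) Smooth networks at small noise.* Let a network $g(w;\cdot)$, three times continuously differentiable in $w$, be trained with squared loss. Let client $n$ have labels $g(w^*+t u_n;\cdot)+t\varepsilon_n$, and suppose that the Jacobians $X_n$ at $w^*$ satisfy Assumption 1. At $(w,t)=(w^*,0)$ all residuals vanish, so the derivative of the round map is the linear recursion of Lemma 1. By (3) and the implicit function theorem, for small $t$ there is an attracting fixed point $w^*+t(\hat w-w^*)+O(t^2)$. Theorem 3 applies to its first-order term.

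## VI. Conclusion

The cut in MiniBatch-SFL sets how many parameters are fitted between synchronizations. In least squares this produces a peak of the test risk at $Nd_c+d_s=D$, and that cut should be avoided when rounds are long. A cut placed just after the heterogeneous parameters, with round length (6), is within $4/3$ of minimax under Gaussian client effects.

Three questions remain open. One is the risk after finitely many rounds when $d>D$. Another is the location of the peak for cross-entropy under label skew. The third is the best constant in Theorem 3.

## Appendix A. Preliminaries

We use three standard facts.

**(F1)** [20] Let $G$ be a $D\times k$ standard Gaussian matrix with $k/D\to\ell>0$. For every polynomial $g$ with $g(0)=0$, we have $D^{-1}\operatorname{tr}g(G^\top G/D)\to\int g\,d\mu_\ell$. The extreme nonzero eigenvalues tend to $\lambda_\pm$. Both limits hold in probability. For $\ell\neq1$, $\int\lambda^{-1}d\mu_\ell=\min(1,\ell)/|1-\ell|$.

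**(F2)** [21], [22] Independent Wishart matrices with proportional dimensions are asymptotically free from each other and from any family of deterministic projections with a limiting joint distribution. Normalized traces of polynomials in these matrices converge in probability and in expectation.

**(F3)** [23] For nonzero $a\ge0$, the function $\Psi_a(t)=\tau(ta(1-ta)^{-1})$ maps $(-\infty,0)$ onto $(-\tau(1_{a>0}),0)$ and has a real-analytic inverse $\chi_a$. Put $S_a(v)=\chi_a(v)(1+v)/v$. If a nonzero projection $p$ is free from $a$, then $S_{pap}=S_aS_p$ for small negative $v$.

## Appendix B. Proof of Proposition 1

By (F1), $W'$ and all the blocks $H_n$ of $W$ have the same limiting spectral law, since $Nd/D=d/m$. Let $\mathcal A$ be the algebra spanned by $P_c,P_s,Q_c,Q_s$. By (F2), $W'$ is asymptotically free from $\mathcal A$. Freeness determines all mixed moments from the separate laws, so it suffices to prove the same for $W$.

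Call a matrix centered if its normalized trace tends to zero. If $g(W)$ is centered, then so is every block $g(H_n)$. An element of $\mathcal A$ has $d\times d$ blocks in $\operatorname{span}(E_c,E_s)$, and its diagonal blocks are all equal. If it is centered, then so are its diagonal blocks.

Take an alternating product of centered polynomials in $W$ and centered elements of $\mathcal A$, with at least two factors. Expand its trace over block indices. Split each off-diagonal block of an element of $\mathcal A$ into a centered matrix and a multiple of the identity.

This gives a fixed finite number of words in the $H_n$ and $E_c$. A multiple of the identity can stand between polynomials in $H_n$ and $H_{n'}$ only if $n\ne n'$. After removing the scalars, each word is therefore a nonempty product of centered factors in which neighbors come from different members of the family $H_1,\dots,H_N,E_c$. This family is asymptotically free by (F2), so the normalized trace of each word tends to zero. ∎

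## Appendix C. Proof of Proposition 2

We have $S_p(v)=(1+v)/(\theta+v)$. By (F3) and analyticity,

$$(\theta+v)\chi_{pap}(v)=(1+v)\chi_a(v)\qquad\text{for }v\in(-\theta,0).$$

For $t>0$, take $v=\Psi_{pap}(-1/t)=-\theta+t\,\tau(p(pap+t)^{-1})$. The left side becomes $-\tau(p(pap+t)^{-1})$. Let $t\downarrow0$. Since $\chi_a(-\theta)=-1/\gamma$, we obtain

$$\tau(\mathsf m)=(1-\theta)/\gamma.\tag{7}$$

For small $|\epsilon|$, the element $a+\epsilon b$ satisfies the same hypotheses as $a$. Let $\mathsf m_\epsilon$ and $\gamma_\epsilon$ be the corresponding quantities. Implicit differentiation of the equation for $\gamma_\epsilon$ at $\epsilon=0$ gives

$$\gamma'\,\tau(a(a+\gamma)^{-2})=\gamma\,\tau(b(a+\gamma)^{-2}).$$

Also $\mathsf m'=-\mathsf mb\,\mathsf m$. Differentiating (7) gives $\tau(\mathsf mb\,\mathsf m)=(1-\theta)\gamma'/\gamma^2$, which is the claim. ∎

## Appendix D. Proof of Theorem 1

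Since $\ell\le N\alpha$, the support of $\mu_\ell$ lies in $[0,1/\eta)$. As $\gamma$ runs over $(0,\infty)$, the integral $\int s\,d\mu_\ell$ decreases strictly from $\min(1,\ell)>\alpha$ to $0$. Hence $\gamma$ exists and is unique.

**Step 1: reduction to traces.** Let $P'$ be $P$ or $P_s$, and put $T=\psi MP'M\psi$, so that $T=\Pi T\Pi$. By (2),

$$\mathbb E\big[\|P'e\|^21_{\mathcal E}\big]=\frac{\sigma^2}D\,\mathbb E\big[1_{\mathcal E}\operatorname{tr}(TH)\big]+u^\top\Omega u,\qquad\Omega=\mathbb E[1_{\mathcal E}WTW].$$

Permute the clients, or rotate the client-side and server-side coordinates separately. These operations preserve the law of $W$, the event $\mathcal E$ and all four projections, so $\Omega$ commutes with them. Thus $\Omega=\Omega_c\otimes E_c+\Omega_s\otimes E_s$ with $\Omega_c,\Omega_s\in\operatorname{span}(I,J)$. In particular, $\Omega$ acts as a scalar on the range of each $Q_j$.

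Since $u=Q_cu+Q_su$, the risk is the limit of the expectation of $1_{\mathcal E}$ times

$$\sigma^2\,\frac{\operatorname{tr}(TH)}D+\|Q_cu\|^2\,\frac{\operatorname{tr}(THQ_cH)}{\operatorname{tr}Q_c}+\|Q_su\|^2\,\frac{\operatorname{tr}(TWQ_sW)}{\operatorname{tr}Q_s}.\tag{8}$$

Here $\|Q_ju\|^2\to\delta_j^2$, and a term is absent if $Q_j=0$.

**Step 2: replacement.** By (F1), $\mathcal E$ and its analogue for $W'$ have probability tending to one. On these events all matrices in (8) have bounded norm. By (3), the spectrum of $A$ lies in $\{0\}\cup[\eta c_0,1]$. We can therefore approximate $M$ in operator norm, uniformly in $m$, by polynomials in $A$ without constant term.

Proposition 1 and bounded convergence now show that the limit of (8) exists and can be computed with $W'$. Any linear identity between expected traces that holds for all the polynomial approximations passes to this limit. We use two such identities.

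First, $GQ_s$ is independent of $G\Pi$, and $\mathbb E[GQ_sG^\top]=(\operatorname{tr}Q_s)I$. Hence

$$\mathbb E[\Pi W'Q_sW'\Pi\mid G\Pi]=\frac{\operatorname{tr}Q_s}{D}\,\Pi W'\Pi .$$

Since $T$ depends only on $G\Pi$, the third ratio in (8) has the same limit as the first.

Second, the law of $W'$ is invariant under rotations of the range of $P$. Replacing $P'=P$ by $P'=P_s$ therefore multiplies each expected trace by $d_s/d$. This gives the server-side share.

**Step 3: evaluation.** Take $P'=P$. If $d_c=0$, then $\operatorname{tr}(TH)=\operatorname{tr}\bar H^{-1}$, and (F1) with $\ell=\alpha$ gives $R_{\rm CL}$. Otherwise, using $Q_c=\Pi-P$ and $M\phi P=P$,

$$\operatorname{tr}(TH)=\operatorname{tr}(M\phi\psi M),\qquad\operatorname{tr}(THQ_cH)=\operatorname{tr}(M\phi^2M)-d.\tag{9}$$

On the range of $\Pi$, whose dimension is $(\ell+o(1))D$, the matrix $\Pi W'\Pi$ is Wishart. By (F2), the pair $(\Pi W'\Pi,P)$ converges there to a free pair $(h,p)$. It has $\theta=\alpha/\ell$, and $\tau(g(h))=\ell^{-1}\int g\,d\mu_\ell$ whenever $g(0)=0$.

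Take $a=\phi(h)$. Then $pap\ge\eta\,php\ge\eta c_0p$ by (F1), and $\theta<\min(1,\ell)/\ell=\tau(1_{a>0})$. On $[0,1/\eta]$ we have $0\le\phi\psi\le\eta K\phi$ and $0\le\phi^2\le\phi$. So Proposition 2 applies with $b=\phi\psi$ and with $b=\phi^2$. Since $\ell(1-\theta)=\beta$ and $\gamma\phi/(\phi+\gamma)^2=s(1-s)$, it gives

$$\frac1D\operatorname{tr}(MbM)\to\beta\,\frac{\int b\,(\phi+\gamma)^{-2}d\mu_\ell}{\int s(1-s)\,d\mu_\ell}.$$

Substituting into (9) and (8), with $\operatorname{tr}Q_c/D\to\beta$, yields (4). ∎

## Appendix E. Proof of Theorem 2

The numbers $x-1$ and $\ell-1=(1-\alpha)(x-1)$ have the same sign. As $K\to\infty$, $\phi$ increases to $1$ almost everywhere with respect to $\mu_\ell$. Hence $\gamma=\gamma_K$ increases to the solution of $\min(1,\ell)/(1+\gamma)=\alpha$, and $s\to s_\infty=\alpha/\min(1,\ell)$. Consequently

$$B_K\to\frac{s_\infty}{1-s_\infty}-\frac\alpha\beta.\tag{10}$$

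This limit is $0$ for $x\le1$ and $\frac\alpha{1-\alpha}(1-1/x)$ for $x>1$.

(i) For $\ell\ne1$, dominated convergence and (F1) give

$$V_K\to\frac{s_\infty}{1-s_\infty}\cdot\frac{\beta}{|1-\ell|}.$$

Together with (10), this is (5).

(ii) Here $\beta=1-\alpha$, $\gamma_K\to(1-\alpha)/\alpha$, and $\int s(1-s)\,d\mu_1\to\alpha(1-\alpha)$. The substitution $\lambda=t/(\eta K)$ gives

$$\int\frac{s^2}\lambda\,d\mu_1=\sqrt{\eta K}\int_0^{4\eta K}s^2\,\frac{\sqrt{4-t/(\eta K)}}{2\pi}\,t^{-3/2}dt .$$

For fixed $t$, $s\to\alpha(1-e^{-t})/(1-\alpha e^{-t})$. Since $\phi\le t$, we also have $s\le\min(1,t/\gamma_1)$. Dominated convergence gives the claim.

(iii) Put $t=1-1/x\in(0,1)$, which increases with the cut. Moving the cut later transfers mass from $\delta_s^2$ to $\delta_c^2$. At fixed $t$ this cannot increase (5), because $t<1/t$. With the values of $\delta_c,\delta_s$ at the later cut, the function $(\sigma^2+\delta_s^2)/t+\delta_c^2t$ is strictly decreasing on $(0,1)$ by hypothesis.

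(iv) For $x>1$, $\mu_\ell$ is a probability measure, so $\int s^2d\mu_\ell\ge\alpha^2$. Since $\int s(1-s)\,d\mu_\ell=\alpha-\int s^2d\mu_\ell$, formula (4) gives $B_K\ge\frac\alpha{1-\alpha}-\frac\alpha\beta=\frac\alpha{1-\alpha}(1-1/x)$. ∎

## Appendix F. Proof of Theorem 3

Put $\kappa=\sigma^2/(m\rho^2)$, so that (6) reads $\eta K=1/(2\kappa)$. Define

$$\phi_*(\lambda)=\frac{\lambda}{\lambda+\kappa},\qquad q(\lambda)=(\lambda+\kappa)\psi(\lambda)-1 .$$

Then $\phi=\phi_*(1+q)$. We use the following inequality, proved at the end of this appendix.

**Lemma 2.** *If $K\ge3$ and (6) holds, then $q^2\le\frac14(1-\phi_*)$ on $[0,1/\eta]$.*

As before, $\phi_*$ and $q$ are evaluated at $H$ in matrix expressions. We identify the range of $P$ isometrically with $\mathbb R^d$ and regard $A$ and the other compressions by $P$ as operators there. Let $A_*=P\phi_*P$.

**Step 1: the minimax risk.** We have $u\sim\mathcal N(0,\frac{\rho^2}NQ_c)$ and $\xi\sim\mathcal N(0,\frac{\rho^2}N\kappa I)$. Let $Y$ be the restriction of $\mathbf X$ to the range of $P$. It is injective because $\bar H\succ0$. Then

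$$\mathbf y\sim\mathcal N\Big(Yz^*,\frac{\rho^2}N\Sigma_y\Big),\qquad\Sigma_y=\mathbf XQ_c\mathbf X^\top+\kappa I .$$

Generalized least squares is unbiased, with covariance $\frac{\rho^2}NC_*$ where $C_*=(Y^\top\Sigma_y^{-1}Y)^{-1}$. Under the prior $w^*\sim\mathcal N(0,tI)$, the posterior covariance tends to this same matrix as $t\to\infty$. Bayes risks are lower bounds on the minimax risk, so the minimax risk equals $\frac{\rho^2}N\operatorname{tr}(\Lambda C_*)$.

Since $\Sigma_y+YY^\top=\mathbf X\Pi\mathbf X^\top+\kappa I$, the Woodbury identity gives

$$(C_*+I)^{-1}=Y^\top(\Sigma_y+YY^\top)^{-1}Y=A_* .$$

Thus $C_*=A_*^{-1}-I$.

**Step 2: the excess covariance.** Here $\Pi Wu=Hu$. By (2), $\hat w$ is unbiased, with covariance $\frac{\rho^2}NC$ where

$$C=M(\phi Q_c\phi+\kappa\phi\psi)M=A^{-1}P\phi_*(1+q)^2PA^{-1}-I .$$

The second equality uses $Q_c=\Pi-P$ and $\phi^2+\kappa\phi\psi=\phi_*(1+q)^2$.

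Set $\Delta=P\phi_*qP=A-A_*$ and $\Gamma=P\phi_*q^2P$. Then

$$P\phi_*(1+q)^2P=A_*+2\Delta+\Gamma,\qquad AA_*^{-1}A=A_*+2\Delta+\Delta A_*^{-1}\Delta .$$

Subtracting,

$$A(C-C_*)A=\Gamma-\Delta A_*^{-1}\Delta.\tag{11}$$

**Step 3: comparison.** Lemma 2 and $P\phi_*^2P\succeq(P\phi_*P)^2$ give

$$\Gamma\preceq\tfrac14P(\phi_*-\phi_*^2)P\preceq\tfrac14(A_*-A_*^2)=\tfrac14A_*C_*A_*.\tag{12}$$

Fix a vector $v$, and put $a=\|C_*^{1/2}Av\|$ and $b=\|A_*^{-1/2}\Delta v\|$. Since $A_*=A-\Delta$ and $C_*\preceq A_*^{-1}$, we have $\|C_*^{1/2}A_*v\|\le a+b$. By (11) and (12),

$$v^\top A(C-C_*)Av\le\frac{(a+b)^2}4-b^2=\frac{a^2}3-\frac{(a-3b)^2}{12}\le\frac13\,v^\top AC_*Av .$$

As $A$ is invertible, $C\preceq\frac43C_*$. Taking the trace against $\Lambda$ proves the theorem. ∎

**Deferred proof of Lemma 2.** Let $t=\lambda/\kappa\in(0,2K]$; the case $t=0$ follows by continuity. Then $\phi=1-(1-t/(2K))^K$ and $q=\phi\,(1+t)/t-1$. We must show that $|q|\le1/(2\sqrt{1+t})$.

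For the lower bound, $\phi\ge1-e^{-t/2}\ge t/(2+t)$. Hence $q\ge-1/(2+t)\ge-1/(2\sqrt{1+t})$.

For the upper bound, let $t_0=2+2\sqrt2$. If $t\ge t_0$, then $t^2\ge4(1+t)$, and $\phi\le1$ gives $q\le1/t\le1/(2\sqrt{1+t})$.

If $t\le t_0$, then $(1-t/(2K))^K\ge(1-t/6)^3$ because $K\ge3$. Therefore

$$q\le\frac{t^3-17t^2+90t-108}{216}.$$

On $[0,t_0]$ this cubic is largest at $t=(17-\sqrt{19})/3$, where it is below $0.205$. On the same interval, $1/(2\sqrt{1+t})\ge(\sqrt2-1)/2>0.207$. ∎

## Appendix G. Proof of Proposition 3

Write $X_n=[X_{c,n},X_{s,n}]$. Almost surely each $X_{c,n}$ has full column rank. So does the stacked server-side design after each block is projected off the columns of $X_{c,n}$. Thus $H$ is invertible on the range of $\Pi$.

As $K\to\infty$, we have $M\to P$ and $\psi\Pi\to H^+$. By (2), $\hat w_\infty$ is obtained by minimizing $\sum_nf_n([w_{c,n};w_s])$ and then averaging the client copies.

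This operation is equivariant under the substitution $w_{c,n}\mapsto w_{c,n}+Bw_s$ for a fixed matrix $B$, and under invertible linear maps of each side. Such maps whiten the features, so we may assume $\Sigma=I$.

Project the data of each client onto the orthogonal complement of the columns of $X_{c,n}$. This removes $u_n$. The server-side error $e_s$ is then the error of least squares on $N(m-d_c)$ standard Gaussian samples in dimension $d_s$. A $k\times j$ standard Gaussian matrix $Z$ with $k\ge j+2$ has $\mathbb E\operatorname{tr}(Z^\top Z)^{-1}=j/(k-j-1)$. Hence $\mathbb E\|e_s\|^2=\sigma^2r$.

The copy of client $n$ equals

$$w_c^*+u_{c,n}+X_{c,n}^+(\varepsilon_n-X_{s,n}e_s).$$

Given all the $X_{c,n}$, the components of $\varepsilon_n$ and $X_{s,n}$ in the column space of $X_{c,n}$ are independent of $e_s$. Conditionally on the $X_{c,n}$ and $e_s$, the last terms are therefore centered and independent across clients, with covariances $(\sigma^2+\|e_s\|^2)(X_{c,n}^\top X_{c,n})^{-1}$. Averaging cancels the $u_{c,n}$ and leaves the expected squared error

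$$\frac{\sigma^2(1+r)\,d_c}{N(m-d_c-1)} .$$

Adding the server-side error completes the proof. ∎
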